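# A Sharp Degree Criterion for the Locality of Network Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean sensitivity of a network is the transfer function of the average state of its nodes. We ask when its thermodynamic limit, at non-real spectral parameter, is determined by the microscopic structure of the network, meaning its local weak limit. For a degree distribution with finite mean, let $\tau(k)$ be the share of link ends at nodes of degree above $k$. We prove that the limit is so determined for every architecture with this distribution if and only if $\sum_k k^{-2}\log(1/\tau(k))=\infty$. The same criterion holds for nonlinear, directed and heterogeneous systems with Lipschitz nodal dynamics and bounded Lipschitz coupling. When the series converges, as it does for power laws, we construct networks with the same degree tail in which one link changes the macroscopic response. In these networks a motif of bounded size can bring the response close to the Stieltjes transform of any probability measure. For unweighted uncorrelated networks, the linear response is always determined. For supercritical uncorrelated networks with finite degree variance, we find the sharp nonlinear criterion, which has an extra factor $\log k$.

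## 1. Introduction

Can the collective behavior of a large system be predicted from its parts and their local wiring? The question is central to the study of emergence [1]. Angulo, Lippner, Liu and Barabási [2] gave it a quantitative form for networks of linear agents, through the thermodynamic limit $\bar S_\infty$ of the mean sensitivity. They called a behavior new when a single node cannot reproduce it. They showed that nothing new appears in Erdős–Rényi networks of sufficiently large degree, and they attributed emergence to power-law degree distributions. They left directed networks, nonlinear dynamics and heterogeneous agents open.

When the mean degree stays bounded, differing from a single node does not distinguish heavy tails. An unweighted network with bounded degrees already has several macroscopic modes if its limiting degree variance is positive. We therefore study a stronger kind of emergence: macroscopic behavior that cannot be predicted even from the statistics of *all finite neighborhoods*. These statistics make up the local weak limit of the network [3, 4].

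Much is known to be predictable from this limit. The empirical eigenvalue distribution is, without any condition on the degree tail [5, Theorem 3.2]. So are interacting diffusions [6, 7] and classes of network equilibria [8], under hypotheses that normalize the total influence on each node. For jump processes, Ganguly and Ramanan [9] give a sufficient condition on the limiting graph and an example where well-posedness fails. In the model of [2] the input to a hub is not divided by its degree, and these results do not determine the mean sensitivity.

Here we characterize the degree distributions of finite mean that allow this strong emergence. The criterion is the convergence of one series, and it is the same for linear dynamics and for nonlinear dynamics with bounded Lipschitz coupling. When the series converges, $\bar S_\infty$ need not exist, and in suitable architectures a finite motif controls the average of the whole network. We then treat uncorrelated networks, where linear and nonlinear dynamics behave differently.

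We use three ideas from elsewhere. The stability proof is an Osgood-type argument, as in Yudovich's uniqueness theorem [10]. The construction is inspired by trees whose degrees grow so fast that the adjacency operator needs a boundary condition at infinity (see [11] and its references). That operator is almost surely essentially self-adjoint on a local limit [5, Lemma 3.1], so we have to produce the mechanism at the level of averages. Finally, the use of hubs as amplifiers joined by short paths follows Chatterjee and Durrett [12].

## 2. Model

A *network* is a finite simple graph $G$ with $N$ nodes, degrees $d_i$, and weights $a_{ij}\in[-1,1]$ on ordered pairs of neighbors $i\sim j$. The matrix $A=(a_{ij})$ vanishes elsewhere. The network is *unweighted* if all weights equal 1.

**Linear agents.** Assume that $A$ is symmetric. The system $g(d/dt)\,x=Ax$ has mean sensitivity $\bar S_N(s)=F_G(g(s))$, where
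$$
F_G(z)=\frac1N\,\mathbf 1^T(z-A)^{-1}\mathbf 1=\int\frac{d\mu_G(\lambda)}{z-\lambda},\qquad z\notin\mathbb R. \tag{1}
$$
Here $\mu_G$ is the spectral measure of $A$ at the unit vector $\mathbf 1/\sqrt N$. In [2] the matrix is divided by the mean degree, which amounts to rescaling $g$.

Formula (1) needs no stability assumption. Second-order oscillators at fixed coupling become unstable when $A$ has large eigenvalues, and (1) is then only their formal frequency response. The damped agents $g(s)=\imath(s+\zeta)$, with $\zeta>0$ and $\imath^2=-1$, are stable on every symmetric network. For them (1) gives the actual steady-state response.

**Nonlinear agents.** We also consider
$$
\dot x_i=f(x_i)+\sum_{j\sim i}a_{ij}\,h(x_i,x_j), \tag{2}
$$
with states in a Euclidean space. We call (2) *admissible* if $f$ is Lipschitz, $h$ is bounded and Lipschitz, and the initial states lie in a fixed compact set. We allow $a_{ij}\ne a_{ji}$, so directed networks are included, with degrees counting neighbors in either direction. Node parameters can be stored as constant coordinates of $x_i$, so heterogeneous agents are included too. The macroscopic state is the empirical distribution of the $x_i(t)$.

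Two examples on unweighted networks are
$$
\dot x_i=(1-x_i)\sum_{j\sim i}(x_j+\theta x_i),\qquad x_i\in[0,1],\quad \theta\in\{0,1\}. \tag{3}
$$
They are admissible once the arguments are clipped to $[0,1]$. The case $\theta=0$ is the usual susceptible–infected (SI) equation. A *seed* starts at 1, and all other nodes start at 0. A node is *active* when $x_i\ge1/2$.

**Thermodynamic limit.** Consider a sequence $G_n$ with $N\to\infty$. It *converges locally* if, for every $r$, the ball of radius $r$ around a uniform node converges in law to the corresponding ball of a random rooted locally finite network. Weights and initial states are part of the ball. The *degree law* $P$ is the distribution of the degree of the limiting root.

Throughout, $P$ has mean $\kappa\in(0,\infty)$. Put
$$
P^*(k)=\frac{kP(k)}{\kappa},\qquad \tau(k)=\sum_{j>k}P^*(j),\qquad \ell(k)=\log\frac1{\tau(k)}\in[0,\infty],
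$$
and define
$$
I(P)=\sum_{k\ge1}\frac{\ell(k)}{k^2},\qquad I^*(P)=\sum_{k\ge2}\frac{\ell(k)\log k}{k^2}.
$$

## 3. Results

The proofs are in the Supplementary Information below.

### 3.1. Arbitrary architectures

**Theorem 1.** *For a degree law $P$ with finite positive mean, the following are equivalent.*

*(a) $I(P)=\infty$.*

*(b) For every locally convergent sequence of symmetric networks with degree law $P$, $F_{G_n}(z)$ converges for all $z\notin\mathbb R$.*

*(c) For every locally convergent sequence of unweighted networks with degree law $P$, adding one link to each $G_n$ changes $F_{G_n}(z)$ by $o(1)$ for all $z\notin\mathbb R$.*

*(d) For every admissible system and every locally convergent sequence with degree law $P$, the empirical distribution of the states converges weakly at each time $t\ge0$.*

*When these hold, the limits depend only on the dynamics and the local limit.*

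Bounded, Poisson and exponential degree laws satisfy (a). Power laws and stretched exponentials do not. If $\ell(k)\asymp k/(\log k)^a$, then (a) holds exactly when $a\le1$. The boundary thus lies very close to exponential tails.

### 3.2. Control of the network by one motif

Let $H$ be a finite unweighted graph with root $o$. The response of its root is
$$
R_H(z)=\big[(z-A_H)^{-1}\big]_{oo}.
$$
Given a graph $G$ with a distinguished set $U$ of nodes, form $G[H]$ from the disjoint union of $G$ and $H-o$ by joining every neighbor of $o$ to every node of $U$. In other words, we substitute $G$ for one node of $H$.

**Theorem 2.** *Let $I(P)<\infty$ and $0<\varepsilon<1$. There are connected unweighted networks $G_n$ with distinguished sets $U_n$ that have the following properties.*

*(i) They converge locally, with uniformly integrable degrees. Their degree law $P'$ satisfies $cP'\le P$ for some $c>0$, with equality at all large degrees. The maximum degree and $|U_n|$ are $O(\log N)$.*

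*(ii) For every finite rooted graph $H$, the networks $G_n[H]$ have the same local limit as $G_n$, and*
$$
\limsup_{n\to\infty}\big|F_{G_n[H]}(z)-R_H(z)\big|\le C(z)\,\varepsilon,\qquad z\notin\mathbb R.
$$
*The constant $C(z)$ depends only on $z$ and is locally bounded.*

*(iii) Under the SI equation, one suitable seed makes every node of $G_n$ active by time 7.*

The average of $N$ agents thus behaves, up to a small error, like the single node that they replace. For example, let $H$ be a path of three nodes rooted at its middle. Then $R_H$ has poles at $\pm\sqrt2$. One more link makes $H$ a triangle and moves the poles to $2$ and $-1$.

Motifs can approximate every response of the form (1).

**Proposition 3.** *For every probability measure $\mu$ on $\mathbb R$, the function $\int(z-\lambda)^{-1}d\mu(\lambda)$ is a locally uniform limit on $\mathbb C\setminus\mathbb R$ of functions $R_H$.*

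The sequence in Theorem 2 depends on $P$ and $\varepsilon$, but not on $H$. So one local limit is compatible with every such response, to accuracy $O(\varepsilon)$ on compact subsets of $\mathbb C\setminus\mathbb R$. To make the degree law exactly $P$, we add disjoint cliques of bounded size. The motif then controls a fraction $c$ of the nodes.

The logarithmic degree bound is optimal. If the maximum degree is $o(\log N)$, one link changes $F_G(z)$ by $o(1)$ (Section S3).

### 3.3. Uncorrelated architectures

Let $\mathcal T_P$ be the Galton–Watson tree in which the root has degree law $P$ and all other nodes have degree law $P^*$, independently. We call a sequence *uncorrelated* if its underlying graphs converge locally to $\mathcal T_P$. This tree is the local limit of the configuration model [13]. Let $\nu=\sum_k(k-1)P^*(k)$ be its branching mean.

**Theorem 4.** *Let $G_n$ be uncorrelated, with a degree law $P$ of finite positive mean.*

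*(i) If the networks are unweighted, $F_{G_n}(z)$ converges for every $z\notin\mathbb R$. The limit depends only on $P$ and $z$.*

*(ii) Suppose that $\nu<\infty$ and $I^*(P)=\infty$. For every admissible system whose networks, with weights and initial states, converge locally, the empirical distribution of the states converges at each time.*

*(iii) Suppose that $1<\nu\le\infty$ and $I^*(P)<\infty$. For system (3) with $\theta=1$, there are $T,p>0$ and sets of $o(N)$ seeds that make at least $pN$ nodes active by time $T$, for all large $n$. If $\ell(k)=O(k^a)$ for some $a<1/2$, as for power laws, the same holds for the SI equation.*

The seeds in (iii) are invisible in the local limit, and without them all states remain zero. Hence, for $1<\nu<\infty$, the local limit determines all admissible dynamics on uncorrelated networks exactly when $I^*(P)=\infty$. The table summarizes when the macroscopic behavior is determined.

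| Degree tail | Arbitrary, linear or nonlinear | Uncorrelated, linear, unweighted | Uncorrelated, nonlinear, $1<\nu<\infty$ |
|---|---|---|---|
| $I=\infty$, e.g. Poisson | always | always | always |
| $I<\infty=I^*$, e.g. $\ell(k)\asymp k/\log^2k$ | not always | always | always |
| $I^*<\infty$, e.g. power law | not always | always | not always |

## 4. Outlook and concluding remarks

The link between heavy tails and emergence proposed in [2] has an exact counterpart. A degree law of finite mean allows macroscopic behavior that no local statistic predicts precisely when $I(P)<\infty$.

The linear effect requires correlated wiring, as Theorem 4(i) shows. Our examples are hierarchies in which each hub sends about a third of its links upward and two thirds downward. The nonlinear effect already occurs in uncorrelated scale-free networks.

We have not determined the nonlinear criterion for uncorrelated networks with $\nu=\infty$ and $I(P)<\infty=I^*(P)$. Nor do we treat diverging mean degree, or unbounded coupling functions on directed networks.

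## Supplementary Information

We use the following facts. For the first two, see [4] and [5, Sections 2.3 and 2.5].

**(F1)** Local limits satisfy the mass transport principle. For an isomorphism-invariant function $\psi$ that is nonnegative or absolutely integrable, $\mathbb E\sum_j\psi(o,j)=\mathbb E\sum_j\psi(j,o)$. In particular, a property that holds almost surely at the root holds almost surely at every node.

**(F2)** A sequence of graphs with uniformly integrable degrees has a locally convergent subsequence.

**(F3)** In a locally convergent sequence, the $r$-neighborhood of a set $S$ of $o(N)$ nodes has size $o(N)$. Indeed, at most $M|S|$ of its nodes have a $2r$-ball of size at most $M$, and ball sizes are tight. Changes confined to $o(N)$ nodes therefore preserve the local limit.

**(F4)** If a quantity converges along every sequence with a given local limit, its limit is the same for all of them. To see this, alternate between two sequences.

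When $\tau$ never vanishes, put $\Delta(k)=\ell(k)-\ell(k-1)\ge0$. Exchanging the order of summation gives
$$
I(P)<\infty\iff\sum_k\frac{\Delta(k)}k<\infty,\qquad 
I^*(P)<\infty\iff\sum_k\frac{\Delta(k)\log k}{k}<\infty. \tag{4}
$$

### S1. Sufficiency in Theorem 1

**Lemma 5.** *Let $I(P)=\infty$ and $C,T,\varepsilon>0$. There is $K$ with the following property. Suppose that $m:[0,T]\to[0,\infty)$ satisfies $m(0)\le C\sqrt{\tau(K)}$ and*
$$
m(t)\le\Big(m(t_0)+C\sqrt{\tau(k)}\Big)e^{Ck(t-t_0)}\qquad(t_0\le t,\ 1\le k\le K). \tag{5}
$$
*Then $m\le\varepsilon$ on $[0,T]$.*

*Proof.* If $\tau(K)=0$ for some $K$, use (5) with $k=K$ and $t_0=0$. Otherwise put $\eta_j=C\sqrt{\tau(2^j)}$ and
$$
T_j=\frac1{C2^j}\log_+\frac{\eta_{j-1}}{2\eta_j}\ \ge\ \frac{\ell(2^j)-\ell(2^{j-1})-2\log2}{2C\,2^j}.
$$
By (4), $\sum_jT_j=\infty$. If $2^j\le K$ and $m(t_0)\le\eta_j$, then (5) gives $m(t)\le\eta_{j-1}$ for $t_0\le t\le t_0+T_j$. Choose $a$ with $\eta_a\le\varepsilon$, and then $b$ with $\sum_{j=a+1}^bT_j\ge T$. Take $K=2^b$ and apply this step for $j=b,b-1,\dots,a+1$. ∎

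Let $G^K$, with matrix $A^K$, be obtained by deleting all links at nodes of degree above $K$. Let $B_k$ be the set of nodes within distance one of a node of degree above $k$. By local convergence and (F1),
$$
\lim_n\frac{|B_k|}N\le\sum_{j>k}(j+1)P(j)\le2\kappa\tau(k). \tag{6}
$$

**(a) implies (b).** Put $w(t)=(e^{\imath tA}-e^{\imath tA^K})\mathbf 1$ and $m_n(t)=N^{-1}\sum_i|w_i(t)|$. Unitarity gives $\|w\|_2\le2\sqrt N$. So the nodes of $B_k$ contribute at most $2\sqrt{|B_k|/N}$ to $m_n$.

If $i\notin B_k$ and $k\le K$, the $i$th rows of $A$ and $A^K$ agree. Hence $|\dot w_i|\le\sum_{j\sim i}|w_j|$, and every such $j$ has degree at most $k$. Summing over $i$ gives
$$
m_n(t)\le m_n(t_0)+2\sqrt{|B_k|/N}+k\int_{t_0}^tm_n .
$$
By Gronwall's inequality and (6), $m=\limsup_nm_n$ satisfies the hypotheses of Lemma 5, with $C$ independent of $K$. Thus a suitable $K$ makes $m$ as small as we wish on $[0,T]$.

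For fixed $K$, the quantity $N^{-1}\mathbf 1^Te^{\imath tA^K}\mathbf 1$ converges. Indeed, $\|A^K\|\le K$, and each term of the power series is the average of a bounded continuous function of a ball. It follows that $\hat\mu_n(t)=N^{-1}\mathbf 1^Te^{\imath tA}\mathbf 1$ is a Cauchy sequence for each $t\ge0$. For $\operatorname{Im}z<0$,
$$
F_{G_n}(z)=\imath\int_0^\infty e^{-\imath zt}\hat\mu_n(t)\,dt. \tag{7}
$$
Dominated convergence and complex conjugation give (b).

**(b) implies (c).** This follows from (F3) and (F4).

**(a) implies (d).** Let $x^K$ solve (2) on $G^K$ with the same initial states. Put $\delta_i=\min(1,|x_i-x_i^K|)$ if $d_i\le K$, and $\delta_i\equiv1$ otherwise. Let $L>0$ bound $2\sup|h|$, the Lipschitz constant of $f$, and that of $h$ in each variable. For almost every $t$,
$$
\dot\delta_i\le L(1+d_i)\delta_i+L\sum_{j\sim i}\delta_j. \tag{8}
$$
To check this when $\delta_i<1$, note that a retained link contributes at most $L(\delta_i+\delta_j)$. A deleted link contributes at most $L=L\delta_j$. On the set of times where $\delta_i=1$, the derivative vanishes almost everywhere.

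Let $m_n=N^{-1}\sum_i\delta_i$. Summing (8) over $i\notin B_k$ gives
$$
m_n(t)\le m_n(t_0)+\frac{|B_k|}N+3Lk\int_{t_0}^tm_n,\qquad m_n(0)\le\frac{|B_K|}N.
$$
Lemma 5 applies again and yields
$$
\inf_K\ \limsup_n\frac1N\sum_i\delta_i(t)=0. \tag{9}
$$

The vector field on $G^K$ is Lipschitz in the supremum norm, with constant $L(1+2K)$. Its Picard iterates therefore converge uniformly in $n$ and $i$. Each iterate at $i$ is a continuous function of a ball around $i$. Hence $N^{-1}\sum_i\varphi(x_i^K(t))$ converges for every bounded Lipschitz $\varphi$. By (9), so does $N^{-1}\sum_i\varphi(x_i(t))$. The empirical distributions are tight, because $|x_i(t)|\le C_t(1+d_i)$. This proves (d).

The last assertion of Theorem 1 is (F4). ∎

### S2. Proof of Theorem 2

**Dividing the tail into tiers.** Since $I(P)<\infty$, $\tau$ never vanishes. Fix $d\ge1$ with $P(d)>0$ and put $\eta=\varepsilon^2/(4d)$. By (4) we can choose $K\ge\max(d,3)$ so that
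$$
\frac1K+\frac1{\log2}\sum_{k>K}\frac{\Delta(k)}k\le\eta,\qquad c_0:=\frac{\kappa\tau(K)}{3d}\le P(d).
$$

Define the nonincreasing function $Q$ by $Q(u)=k$ for $\tau(k)\le u<\tau(k-1)$. For $j\ge1$, let $\pi_j$ be the law of $Q(u)$ when $u$ is uniform in $\mathcal I_j=[2^{-j}\tau(K),2^{1-j}\tau(K))$. Each $\pi_j$ is supported on finitely many integers above $K$, and
$$
\sum_{j\ge1}2^{-j}\pi_j(k)=\frac{P^*(k)}{\tau(K)}\qquad(k>K). \tag{10}
$$
Let $q_j$ be the least point of the support of $\pi_j$. Since $Q\le q_{j+1}$ on $\mathcal I_j$,
$$
\sum_{j\ge1}\frac1{q_j}\le\frac1K+\frac1{\log2}\int_0^{\tau(K)}\frac{du}{uQ(u)}
=\frac1K+\frac1{\log2}\sum_{k>K}\frac{\Delta(k)}k\le\eta. \tag{11}
$$

**The network.** For large $n$ put
$$
J=4n,\qquad M=\lceil J/\eta\rceil,\qquad N_0=M^22^J,\qquad E_j=dN_02^{-j}.
$$
The nodes form tiers $V_0,\dots,V_J$, and links join consecutive tiers only. Let $j_n<J-1$ tend to infinity slowly. We prescribe the degrees as follows.

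- $V_0$ has $N_0$ nodes of degree $d$.
- For $1\le j\le j_n$, $V_j$ has $\lfloor3E_j\pi_j(k)/k\rfloor$ nodes of degree $k$, for each $k$. We then raise the degree of one node so that the degrees sum to $3E_j$. The increase is bounded in terms of $\pi_j$ alone.
- For $j_n<j<J$, $V_j$ has $E_j/M$ nodes of degree $3M$.
- $U_n=V_J$ has $M$ nodes of degree $2dM$.

We take $j_n$ so slow that $V_0,\dots,V_{j_n}$ are nonempty and have all degrees at most $M$.

For $1\le j<J$, give each $v\in V_j$ a number $u_v\in\{\lfloor d_v/3\rfloor,\lceil d_v/3\rceil\}$ of upward links, with $\sum_{v\in V_j}u_v=E_j$. The other links of $V_j$ go downward, and there are $2E_j=E_{j-1}$ of them. The top tier has $2dM^2=E_{J-1}$ downward links.

The Gale–Ryser theorem [14] says that nonnegative integers $(\alpha_i)$ and $(\beta_l)$ with equal sums are the degrees of a simple bipartite graph if any $t$ of the $\alpha_i$ sum to at most $\sum_l\min(\beta_l,t)$. Between $V_j$ and $V_{j+1}$ we have $\alpha_i\le M$, $\beta_l\le2dM$ and $E_j\ge2dM^2$. So
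$$
\sum_l\min(\beta_l,t)\ge E_j\min\Big(1,\frac t{2dM}\Big)\ge\min(E_j,tM),
$$
and the condition holds. Any choice of these bipartite graphs defines $G_n$.

**Proof of (i).** Every node below the top has an upward link, and $V_{J-1}$ is completely joined to $V_J$. So $G_n$ is connected. Its degrees and $|U_n|$ are $O(M)=O(\log N)$.

For fixed $j$, the degrees in $V_0,\dots,V_j$ are bounded in $n$. The degrees in the higher tiers sum to at most $3dN_02^{-j}$. The degrees are therefore uniformly integrable, and by (F2) we may pass to a locally convergent subsequence.

By (10), the number of nodes of degree $k>K$ is $N_0P(k)/c_0+o(N_0)$. Put $c=c_0+\sum_{k>K}P(k)$. Then $cP'$ equals $c_0$ at $d$, equals $P$ above $K$, and vanishes elsewhere. This proves (i).

**Proof of (ii).** The local limit is unchanged by (F3). The key estimate comes from (11):
$$
\sum_{j=1}^J2^j|V_j|\le3dN_0\sum_{j\le j_n}\frac1{q_j}+\frac{JdN_0}M\le\varepsilon^2N_0. \tag{12}
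$$

Let $\xi=(z-A_H)^{-1}e_o$. Put $r=\xi_o=R_H(z)$ and $\sigma=\sum_{v\sim o}\xi_v=zr-1$. Whatever $H$ is, both $|r|$ and $|\sigma|$ are at most
$$
\Gamma=1+\frac{1+|z|}{|\operatorname{Im}z|}.
$$
Define a vector $y$ on $G_n[H]$. On $H-o$ it equals $\sqrt{N_0}\,\xi$. On $V_j$ it has the constant value $y_j$, where
$$
y_0=r,\qquad y_1=\sigma/d,\qquad y_{j+1}=-2y_{j-1}.
$$
Then $|y_j|\le\Gamma2^{j/2}$. Since $4$ divides $J$,
$$
My_J=\sqrt{N_0}\,r,\qquad 2dMy_{J-1}=-\sqrt{N_0}\,\sigma. \tag{13}
$$

Let $A$ and $N$ now refer to $G_n[H]$. We evaluate $Ay$ on each part.

- On $V_0$, $(z-A)y=zr-\sigma=1$.
- At $v\in V_j$ with $1\le j<J$, $(Ay)_v=(d_v-3u_v)y_{j-1}$, and $|d_v-3u_v|\le2$.
- On $V_J$, $Ay=2dMy_{J-1}+\sqrt{N_0}\,\sigma=0$ by (13).
- On $H-o$, the first identity in (13) gives $(z-A)y=\sqrt{N_0}\,(z-A_H)\xi=0$.

With (12), this yields
$$
\|(z-A)y-\mathbf 1\|_2^2\le(|z|+3)^2\Gamma^2\varepsilon^2N_0+|H|.
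$$
Estimate (12) also gives $|N^{-1}\mathbf 1^Ty-r|\le2\Gamma\varepsilon^2+o(1)$. Since $\|(z-A)^{-1}\|\le1/|\operatorname{Im}z|$, part (ii) follows with
$$
C(z)=\Gamma\Big(2+\frac{|z|+3}{|\operatorname{Im}z|}\Big).
$$

**Proof of (iii).** SI trajectories are nondecreasing. A node with $u$ active neighbors satisfies $\dot x\ge(1-x)u/2$, so it becomes active within time $2/u$. A seed in $V_{J-1}$ thus activates $V_J$ within time 2, and activity then descends one tier at a time. For $v\in V_j$ with $1\le j\le j_n$ we have $u_v\ge q_j/5$. The total time is at most
$$
2+\frac{2J}M+10\sum_j\frac1{q_j}+\frac2d\le4+12\eta\le7. \qquad ∎
$$

### S3. Necessity in Theorem 1, and Proposition 3

**Necessity.** Suppose that $I(P)<\infty$. The measure $P-cP'$ has finite support. So we can add disjoint cliques of bounded size to $G_n$ and obtain a locally convergent sequence with degree law $P$. After a motif $H$ is attached, the response is $cF_{G_n[H]}+o(1)$ plus a term independent of $H$.

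The centrally rooted three-node path $H$ and the triangle $H'$ give networks that differ by one link. We have
$$
R_H(z)=\frac z{z^2-2},\qquad R_{H'}(z)=\frac{z-1}{(z-2)(z+1)},
$$
and these differ at $z=\imath$. For small $\varepsilon$, Theorem 2(ii) shows that (c) fails, and hence (b) fails.

Next, alternate between the seed of Theorem 2(iii) and no seed. By (F3) this sequence converges locally. Its empirical distributions at time 7 do not converge, so (d) fails. This completes the proof of Theorem 1. ∎

**The logarithmic degree bound.** Let symmetric $A$ and $A'$ differ by one link, with all degrees at most $d_{\max}$. Duhamel's formula and $\|e^{\imath tA}\mathbf 1\|_\infty\le e^{td_{\max}}$ give
$$
\big|\mathbf 1^T(e^{\imath tA'}-e^{\imath tA})\mathbf 1\big|\le2te^{td_{\max}}.
$$
If $d_{\max}=o(\log N)$, this is $o(N)$ for each $t$. By (7), the responses differ by $o(1)$.

**Proof of Proposition 3.** It suffices to work in the upper half-plane. Let $b$ be the indicator vector of the neighbors of $o$. The Schur complement formula gives
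$$
R_H=\frac1{z-\Sigma_H},\qquad \Sigma_H=b^T(z-A_{H-o})^{-1}b.
$$
Let $\mathcal S$ be the closure of the functions $\Sigma_H$ under locally uniform convergence. Its members have nonpositive imaginary part, so the map $\Sigma\mapsto1/(z-\Sigma)$ is continuous on it.

Gluing graphs at their roots shows that $\mathcal S$ is closed under addition. Attaching a new root as a leaf of the old one shows that it is closed under $\Sigma\mapsto1/(z-\Sigma)$.

We first obtain the real constants. A root joined to every node of a clique of size $m$ has $\Sigma=m/(z-m+1)\to-1$. Next, join the root to $m$ independent nodes, and join each of these to every node of a $t$-regular graph on $m$ further nodes. Here $m$ is even and $0\le t<m$. If $m\to\infty$ and $t/m\to\beta\in[0,1]$, then
$$
\Sigma=\frac m{z-m^2/(z-t)}\longrightarrow\beta.
$$
By addition, $\mathcal S$ contains all real constants. It therefore contains $1/(z-\lambda)$ for every real $\lambda$.

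For $\alpha\ge0$, letting $\lambda\to\infty$ gives
$$
\lfloor\alpha\lambda^2\rfloor\Big(\frac1{z-\lambda}+\frac1\lambda\Big)\longrightarrow-\alpha z.
$$
Hence $\mathcal S$ contains $1/((1+\alpha)z-\beta)$ for all real $\beta$. By addition, it contains every finite sum $\beta+\sum_i\gamma_i/(z-\lambda_i)$ with $\gamma_i>0$ and $\beta,\lambda_i$ real.

A finitely supported probability measure is the spectral measure of a real symmetric matrix at a coordinate vector. By the Schur complement formula, its transform is $1/(z-\Sigma)$ with $\Sigma$ such a sum. Finitely supported measures are weakly dense, and weak convergence implies locally uniform convergence of transforms. ∎

### S4. Proof of Theorem 4(i)

**Reduction to a uniqueness statement.** Suppose that $F_{G_n}(z)$ does not converge. For fixed $K$, $F_{G_n^K}(z)$ converges, as in S1. So there are $\varepsilon>0$, a subsequence and $K_n\to\infty$ such that the vector
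$$
w=(z-A)^{-1}\mathbf 1-(z-A^{K_n})^{-1}\mathbf 1
$$
has an average of modulus at least $\varepsilon$. It satisfies $N^{-1}\|w\|_2^2\le4/|\operatorname{Im}z|^2$. It also satisfies $Aw=zw$ outside $B_{K_n}$, which has $o(N)$ nodes.

Regard $w$ as a mark on the nodes. The counting argument in (F3) shows that the marked balls are tight. A subsequential limit is the tree $\mathcal T_P$ with marks that satisfy (F1) and
$$
zw_i=\sum_{j\sim i}w_j,\qquad \mathbb E|w_o|^2<\infty,\qquad|\mathbb Ew_o|\ge\varepsilon. \tag{14}
$$
We show that the first two conditions force $w=0$, which contradicts the third.

**Low-degree neighbors control a hub.** Fix $d\ge1$ with $P(d)>0$. Call a neighbor $j$ of $i$ a *screen* of $i$ if $j$ and all its neighbors other than $i$ have degree $d$. Let $b_i$ be one plus the number of screens of $i$. For a screen $j$, (14) gives
$$
|w_i|^2\le d\Big(|z|^2|w_j|^2+\sum_{l\sim j,\ l\ne i}|w_l|^2\Big).
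$$
A given node occurs as $j$ in at most $d$ of these inequalities, and as $l$ in at most $d^2$. Mass transport therefore gives
$$
\mathbb E\big[b_o|w_o|^2\big]<\infty. \tag{15}
$$

Put $\rho_i=1+d_i/b_i$. For a constant $M$, call $j$ *regular* if $\sum_{i\sim j}\rho_i\le Mb_j$.

**For large $M$, the irregular nodes form finite clusters.** Each child of a node is a screen of it with probability $p=P^*(d)^d$, independently of the other children.

Consider a descending path $o=v_0,\dots,v_{m+1}$. Call the children off the path *side children*. Define $\tilde b_t\le b_{v_t}$ and $\tilde\rho_t\ge\rho_{v_t}$ by counting only the screens among the side children of $v_t$. For a side child $i$, define $\hat\rho_i\ge\rho_i$ by counting only the screens among its own children. By binomial concentration, every moment of $\tilde\rho_t$ and of $\hat\rho_i$ is bounded, uniformly after conditioning on the degree.

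Let $\mathcal A_t$ be the event that the $\hat\rho_i$ of the side children of $v_t$ sum to more than $M\tilde b_t/2$. Let $1\le t\le m$. If $v_t$ is irregular and $\mathcal A_t$ fails, then $\tilde\rho_{t-1}+\tilde\rho_{t+1}>M\tilde b_t/2$. Since all $\tilde\rho_t\ge1$,
$$
1_{\{v_t\text{ irregular}\}}\le\tilde\rho_{t-1}\tilde\rho_{t+1}\Big(1_{\mathcal A_t}+\frac4{M\tilde b_t}\Big).
$$

Multiply these bounds and sum over paths. The degrees and side subtrees at different positions are independent, and the root degree has finite mean. So the expected number of paths with $v_1,\dots,v_m$ all irregular is at most $Cq^m$, where
$$
q=\mathbb E\Big[(D-1)\tilde\rho^2\Big(1_{\mathcal A}+\frac4{M\tilde b}\Big)\Big]\le\mathbb E\big[D\tilde\rho^21_{\mathcal A}\big]+\frac4M\,\mathbb E\tilde\rho^3.
$$
Here $D$ has law $P^*$, the node has $D-2$ side children, and the expectations are restricted to $D\ge2$.

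Given $D=k$, the event $\mathcal A$ requires $\tilde b\le pk/2$ or $\sum_i\hat\rho_i>Mpk/4$. The first has probability exponentially small in $k$. For $M\ge8\,\mathbb E\hat\rho/p$, the second has probability $O(k^{-2})$, by the fourth-moment bound for independent sums. By Cauchy–Schwarz, $\mathbb E[D\tilde\rho^21_{\mathcal A}\mid D=k]$ is bounded uniformly in $k$ and in such $M$. For each $k$ it tends to zero as $M\to\infty$.

By dominated convergence, $q<1$ for large $M$. Fix such an $M$. The cluster of the root is then almost surely finite, and by (F1) so are all clusters.

**Flux balance.** Put $\phi_{ij}=\operatorname{Im}(\bar w_iw_j)=-\phi_{ji}$. By (14),
$$
\operatorname{Im}z\,|w_i|^2=\sum_{j\sim i}\phi_{ij}=X_i+Y_i,
$$
where $Y_i$ collects the links with both ends irregular.

We have $|w_i||w_j|\le|w_i|^2/\rho_i+\rho_i|w_j|^2$ and $d_i/\rho_i\le b_i$. Mass transport and (15) then give
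$$
\mathbb E\sum_{j\sim o}1_{\{j\text{ regular}\}}|w_o||w_j|\le(1+M)\,\mathbb E\big[b_o|w_o|^2\big]<\infty.
$$
By mass transport, the same bound holds with the indicator that $o$ is regular. The antisymmetric flux that defines $X$ is thus absolutely integrable, and $\mathbb EX_o=0$.

It follows that $Y_o$ is integrable. Moreover, $Y$ sums to zero on each cluster of irregular nodes. Transporting each $Y_i$ uniformly over its finite cluster gives $\mathbb EY_o=0$. Hence $\mathbb E|w_o|^2=0$, a contradiction. So $F_{G_n}(z)$ converges, and (F4) completes the proof. ∎

### S5. Proof of Theorem 4(ii) and (iii)

**Part (ii).** If $\tau$ vanishes somewhere, Theorem 1 applies. Otherwise it suffices to prove (9), with the notation of S1.

Fix $T$, put $\lambda=2\max(1,\nu)$, and take an integer $k_0\ge\lambda$. Divide time into successive stages $k=K,K-1,\dots,k_0+1$, where stage $k$ has length
$$
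\frac{\Delta(k)\log k}{8Lk\log\lambda}.
$$
By (4), we can choose $K$ so that the stages cover $[0,T]$.

Consider a node $o$ whose ball of radius $R$ is a tree. During stage $k$, the *sources* are the nodes of this ball that have degree above $k$ or lie at distance $R$ from $o$. Each source $v$ has a radius $r_v(t)$. It is zero when $v$ first becomes a source, and it grows at speed $4Lk/\log k$ during stage $k$. During that stage put
$$
\Phi_i(t)=\sum_{v\text{ source}}k^{\,r_v(t)-\operatorname{dist}(i,v)},
$$
with distances measured in the ball.

We claim that $\delta_i\le\Phi_i$ throughout the ball. This holds at time zero. It always holds at sources, where $\Phi_i\ge1$.

A node $i$ that is not a source has at most $k$ neighbors, all in the ball. Exactly one of them is closer to any given source. Hence $\sum_{j\sim i}\Phi_j\le(k+1)\Phi_i$, and
$$
\dot\Phi_i=4Lk\,\Phi_i\ge L(1+d_i)\Phi_i+L\sum_{j\sim i}\Phi_j.
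$$
Compare this with (8). Gronwall's inequality for $\sum_i(\delta_i-\Phi_i)_+$ shows that the claim persists through the stage.

At a change of stage, $\min(1,\Phi_i)$ cannot decrease. If some exponent is nonnegative, the new sum is at least one. Otherwise, lowering the base increases every term. This proves the claim.

The same observation lets us replace the base $k$ by $\lambda$ in the bound for $\delta_o$. During stage $k$ each radius gains $\Delta(k)/(2\log\lambda)$. So $\lambda^{r_v}\le\tau(d_v-1)^{-1/2}$ for an interior source, and $\lambda^{r_v}\le\tau(K)^{-1/2}$ for a source at distance $R$. For $t\le T$, $\delta_o(t)$ is therefore at most the minimum of 1 and
$$
\sum_{\substack{\operatorname{dist}(o,v)<R\\ d_v>k_0}}\frac{\lambda^{-\operatorname{dist}(o,v)}}{\sqrt{\tau(d_v-1)}}
+\frac{\lambda^{-R}\,\#\{v:\operatorname{dist}(o,v)=R\}}{\sqrt{\tau(K)}}.
$$

This minimum is a bounded function of the ball. In $\mathcal T_P$, the expected number of nodes of degree $l$ at distance $r\ge1$ is $\kappa\nu^{r-1}P^*(l)$. For the root, $P(l)\le\kappa P^*(l)$ when $l\ge1$. Local convergence gives
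$$
\limsup_n\frac1N\sum_i\delta_i(t)\le2\kappa\sum_{l>k_0}\frac{\tau(l-1)-\tau(l)}{\sqrt{\tau(l-1)}}+\frac{\kappa2^{-R}}{\sqrt{\tau(K)}}
\le4\kappa\sqrt{\tau(k_0)}+\frac{\kappa2^{-R}}{\sqrt{\tau(K)}}.
$$
Let $R\to\infty$. Since $k_0$ can be arbitrarily large, (9) follows. ∎

**Part (iii).** Solutions of (3) are nondecreasing. For $k\ge16$, put $t_k=2/k$ if $\theta=1$ and $t_k=4/\sqrt k$ if $\theta=0$. We use two estimates.

*Transmission.* Suppose that a neighbor of $i$ has state at least $y$. After a further time $t\le1$, we have $x_i\ge1-e^{-ty}\ge ty/2$.

*Amplification.* Suppose that $d_i\ge k$ and $x_i\ge y$. After a further time $t_k$, we have $x_i\ge\min(2y,1/2)$. For $\theta=1$, this holds because $\dot x_i\ge ky/2$ while $x_i\le1/2$. For $\theta=0$, all neighbors reach $y/\sqrt k$ within time $t_k/2$. After that, $\dot x_i\ge\sqrt k\,y/2$ while $x_i\le1/2$.

Suppose that a node of degree at least $k$ lies at distance $r$ from an active node. Transmission raises its state to at least $\frac12(t_k/2)^r$ in time $rt_k$. Then $r\lceil\log_2(2/t_k)\rceil$ amplifications make it active. The total time is at most
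$$
Cr\,t_k\log k. \tag{16}
$$

We next find a chain of hubs in $\mathcal T_P$. Since $\nu>1$, the offspring law has a bounded truncation with mean $\beta>1$. By the Paley–Zygmund inequality, there is $p_0>0$ such that, for every $r$, a non-root node has at least $\beta^r/2$ descendants in generation $r$ with probability at least $p_0$.

Let $r_j$ be the least integer with $\beta^{r_j}\ge2/\tau(2^{j+1})$. The degrees in a generation are independent with law $P^*$. So generation $r_j$ contains a node of degree above $2^{j+1}$ with probability at least $p_0/2$.

A node of degree above $2^j$ has at least $2^j$ children. Except with probability at most $(1-p_0/2)^{2^j}$, it therefore has a descendant of degree above $2^{j+1}$ at distance $r_j+1$. Choose one such descendant without inspecting its children's subtrees, and repeat. With probability at least
$$
p_1=\Big(\sum_{k>16}P(k)\Big)\prod_{j\ge4}\Big(1-(1-p_0/2)^{2^j}\Big)>0,
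$$
we obtain nodes $o=v_4,v_5,\dots$ with $d_{v_j}>2^j$ and $\operatorname{dist}(v_j,v_{j+1})=r_j+1$.

By (16), activity at any $v_b$ reaches $o$ within time
$$
T=C'\sum_{j\ge4}\big(1+\ell(2^{j+1})\big)\,j\,t_{2^j}.
$$
For $\theta=1$ this is finite because $I^*(P)<\infty$ and $\ell$ is nondecreasing. For $\theta=0$ it is finite when $\ell(k)=O(k^a)$ with $a<1/2$.

For fixed $b$, the existence of the chain $v_4,\dots,v_b$ depends on a ball of fixed radius. For large $n$, at least $p_1N/2$ nodes of $G_n$ therefore have such a chain. If all nodes of degree above $2^b$ are seeds, all of these nodes are active by time $T$. Finally, let $b=b_n\to\infty$ slowly enough that this remains true. The number of seeds is then $o(N)$. ∎
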